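# Compact location under a budget without parametric search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of selecting $p$ out of $n$ sites so as to minimize the sum of their pairwise distances, subject to a budget on the same sum under a second distance function. Both functions are nonnegative and obey the triangle inequality. For every fixed $\gamma>0$, Krumke, Marathe, Noltemeier, Radhakrishnan, Ravi and Rosenkrantz gave an $O(n^2\log^2 n)$ algorithm that approximates the optimum within $(2-2/p)(1+1/\gamma)$ and exceeds the budget by a factor of at most $(2-2/p)(1+\gamma)$. Their proof applies Megiddo's parametric search twice.

We give a short elementary proof of this theorem. The algorithm repeatedly uses the cost of its current solution as the next Lagrange multiplier. The performance guarantee follows from the stopping rule, and three inequalities bound the number of iterations. The running time is $O(n^2\log n)$, independently of $\gamma$.

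## 1. Introduction and motivation

In a compact location problem, a prescribed number of facilities must be placed close to one another. A typical example is the choice of processors for a job whose subtasks communicate in pairs. When closeness is measured in two ways, say by cost and by delay, one minimizes the first measure under a budget on the second.

Krumke et al. [7] gave approximation algorithms for a family of such problems. Their final and most involved result, Theorem 8.5 of [7], treats the case where both measures are sums of pairwise distances. Its proof merges the distance functions $c$ and $d$ into $c+\lambda d$ and searches for a critical value of $\lambda$. A binary search is analyzed first. Since its running time depends on the size of the weights, it is then replaced by two parametric sorting procedures, one for the edges and one for the candidate solutions.

We show that the critical value is not needed. It suffices to normalize the budget, set $\lambda$ to the cost of the current solution, and repeat.

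Section 2 defines the problem, Section 3 states the result, and Section 4 discusses earlier work. The proof occupies Sections 5 and 6. Section 7 treats the other objectives of [7], and Section 8 compares the two proofs.

## 2. Preliminaries and problem definitions

Let $G=(V,E)$ be a complete undirected graph on $n$ nodes, and let $2\le p\le n$. A *placement* is a set $P$ of $p$ nodes. For an edge-weight function $\delta$, let $\mathcal S_\delta(P)$ be the sum of $\delta$ over the $\binom p2$ edges inside $P$. We set $\delta(v,v)=0$. The graph $\mathrm{bottleneck}(G,\delta,t)$ consists of the edges of $G$ with $\delta$-weight at most $t$.

**Definition 2.1.** An instance of TI-(MIN-SUM, SUM) consists of $G$, $p$, a budget $B>0$, and nonnegative edge-weight functions $c$ and $d$, both obeying the triangle inequality. A placement $P$ is *feasible* if $\mathcal S_d(P)\le B$. If feasible placements exist, $OPT$ denotes the least value of $\mathcal S_c$ among them.

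**Definition 2.2.** An algorithm has *performance* $(\alpha,\beta)$ if it behaves as follows.

- If a feasible placement exists, it returns a placement $P$ with $\mathcal S_c(P)\le\alpha\,OPT$ and $\mathcal S_d(P)\le\beta B$.
- Otherwise, it either reports infeasibility or returns a placement $P$ with $\mathcal S_d(P)\le\beta B$.

These are the conventions of [7]. As there, running times count arithmetic operations and comparisons.

A *star* is a set $T$ of $p-1$ edges with a common endpoint, its *center*. The nodes of $T$ form a placement $V(T)$. We write $\delta(T)=\sum_{e\in T}\delta(e)$.

## 3. Summary of results

For every $\gamma>0$, we obtain a deterministic algorithm for TI-(MIN-SUM, SUM) with performance
$$\bigl((2-2/p)(1+1/\gamma),\ (2-2/p)(1+\gamma)\bigr)$$
and running time $O(n^2\log n)$ (Theorem 6.4). This is the guarantee of [7, Theorem 8.5], with one logarithmic factor removed from the time bound. Zero weights and ties are allowed, and no integrality is assumed.

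The only outside tools are sorting and linear-time selection [1], which finds the $k$ smallest of $m$ numbers in time $O(m)$. If selection is also done by sorting, the algorithm still meets the original bound of $O(n^2\log^2 n)$.

## 4. Related work

The approximation of placements by stars is due to [7], and we reprove what we need in Section 5. The use of a weighted sum to obtain the trade-off $(1+1/\gamma,1+\gamma)$ appears in [7] and in the network design framework of Marathe et al. [9].

We know of no later proof of the theorem. The closest general treatment is by Halffmann et al. [5]. Given an exact algorithm for weighted sums and $0<\varepsilon\le1$, they obtain the factors $1+2/\varepsilon$ and $1+2\varepsilon$ by searching a geometric grid, in time that depends on the range of the objective values. To reach $1+1/\varepsilon$ and $1+\varepsilon$ in strongly polynomial time, they too use Megiddo's technique [10].

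Our iteration is related to the Newton–Dinkelbach method [3]. In the notation of Section 6, that method would minimize the ratio $c(T)/(1-d(T))$, taking the current ratio as its next multiplier. We take only the numerator, and we do not solve the ratio problem. The way the factor $1/4$ arises in Lemma 6.2 is modeled on Radzik's analysis of Newton's method [11]; see also [2, Lemma 3.1].

For strictly positive $c$, one could instead optimize the ratio at each center with the linear-time algorithm of Eppstein and Hirschberg [4] for subsets of maximum weighted average. This would be faster, but it leaves the parametric problem to a separate algorithm with its own analysis.

Finally, bottleneck graphs were used systematically by Hochbaum and Shmoys [6]. Starting from a bottleneck solution to confine the cost to a polynomial range is a device known from restricted shortest paths; see Lorenz and Raz [8]. Our contribution is the iteration of Section 6 and its analysis.

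## 5. Stars and placements

**Lemma 5.1.** *Let $\delta$ be a nonnegative edge-weight function.*

(a) *If $\delta$ obeys the triangle inequality, then $\mathcal S_\delta(V(T))\le(p-1)\,\delta(T)$ for every star $T$.*

(b) *For every placement $P$ there is a star $T$ with $V(T)=P$ and $\delta(T)\le\frac2p\,\mathcal S_\delta(P)$.*

(c) *Given a subgraph of $G$, one can find a star of minimum $\delta$-weight in it, or decide that it contains no star, in time $O(n^2)$.*

**Proof.** (a) Let $v$ be the center of $T$. Sum the inequality $\delta(u,w)\le\delta(v,u)+\delta(v,w)$ over all pairs $\{u,w\}\subseteq V(T)$. Each node occurs in $p-1$ pairs.

(b) Each of the $p$ choices of a center in $P$ gives a star on $P$. Together these stars cover every edge inside $P$ twice, so their average weight is $\frac2p\mathcal S_\delta(P)$.

(c) At each node of degree at least $p-1$, select the $p-1$ lightest incident edges in time $O(n)$. Return the lightest of the resulting stars. □

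## 6. A heuristic for the sum-constrained problem

### 6.1. Basic technique

Multiplying $d$ and $B$ by the same positive number does not change the problem. We may therefore assume that
$$\frac2p\,B=\frac1{1+\gamma}. \tag{1}$$
Call a star $T$ *admissible* if $d(T)\le1$. The algorithm is shown in Fig. 1. Ties are broken arbitrarily.

```
Procedure STAR-DESCENT
1  if no star is admissible then report "infeasible" and stop
2  T := an admissible star whose largest c-edge-weight is smallest
3  λ := c(T)
4  U := a star minimizing c(U) + λ·d(U) among all stars
5  if c(U) + λ·d(U) < λ then set T := U and go to Step 3
6  output V(T)
```

*Fig. 1. The heuristic for TI-(MIN-SUM, SUM), under normalization (1).*

If the test in Step 5 succeeds, then $\lambda>0$, $c(U)<c(T)$ and $d(U)<1$. Hence $T$ stays admissible and its cost strictly decreases. In particular, the procedure terminates.

### 6.2. Performance guarantee

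**Lemma 6.1.** *STAR-DESCENT has performance $\bigl((2-2/p)(1+1/\gamma),\,(2-2/p)(1+\gamma)\bigr)$.*

**Proof.** Any output comes from an admissible star $T$. By Lemma 5.1(a) and (1),
$$\mathcal S_d(V(T))\le p-1=(2-2/p)(1+\gamma)B .$$

Now suppose that the instance is feasible, and let $P^*$ be an optimal placement. Lemma 5.1(b), applied to $P^*$ and $d$, gives an admissible star. So the procedure does not stop in Step 1.

Consider the final values of $T$, $\lambda$ and $U$. The failure of the test, together with Lemma 5.1(b) applied to $P^*$ and $c+\lambda d$, gives
$$\lambda\ \le\ c(U)+\lambda d(U)\ \le\ \frac2p\,(OPT+\lambda B)\ =\ \frac2p\,OPT+\frac{\lambda}{1+\gamma}.$$
Thus $c(T)=\lambda\le\frac2p(1+1/\gamma)\,OPT$. Lemma 5.1(a) now yields
$$\mathcal S_c(V(T))\le(2-2/p)(1+1/\gamma)\,OPT. \qquad\square$$

### 6.3. Running time

Let $T_0,\dots,T_k$ be the successive values of $T$, and put $c_i=c(T_i)$ and $d_i=d(T_i)$.

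**Lemma 6.2.** *For $0\le i\le k-3$ we have $c_{i+3}<c_i/4$.*

**Proof.** To shorten the notation, number the four stars $T_i,\dots,T_{i+3}$ as $0,1,2,3$. Star 1 minimizes $c+c_0d$, star 2 minimizes $c+c_1d$, and star 3 passes the test in Step 5. These three facts give
$$c_1\le c_1+c_0d_1\le c_2+c_0d_2, \tag{2}$$
$$c_2+c_1d_2\le c_3+c_1d_3, \tag{3}$$
$$c_3+c_2d_3<c_2. \tag{4}$$
Adding (3) and (4), and then using (2), we obtain
$$c_1d_2<(c_1-c_2)\,d_3\le c_0d_2d_3 .$$
Hence $d_2>0$ and $c_1<c_0d_3$. Since $c_2<c_1$ and $d_3<1$, inequality (4) gives
$$c_3<c_2(1-d_3)<c_0\,d_3(1-d_3)\le c_0/4. \qquad\square$$

**Lemma 6.3.** *STAR-DESCENT runs in time $O(n^2\log n)$.*

**Proof.** For a threshold $t$, we can decide whether $\mathrm{bottleneck}(G,c,t)$ contains an admissible star by finding a star of minimum $d$-weight in it. These graphs grow with $t$. So Steps 1 and 2 amount to sorting the $c$-weights and finding the least successful threshold among them, if any, by binary search. By Lemma 5.1(c), this takes time $O(n^2\log n)$.

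Let $\tau$ be that threshold. Every admissible star has an edge of $c$-weight at least $\tau$, and $T_0$ has no edge heavier than $\tau$. Therefore
$$\tau\le c_k\le c_0\le(p-1)\tau .$$
If $\tau=0$, then $k=0$. Otherwise Lemma 6.2 gives $4^{\lfloor k/3\rfloor}\le p-1$. Thus Step 4 is executed $O(\log p)$ times, and each execution takes time $O(n^2)$ by Lemma 5.1(c). □

Every multiplier is a sum of $p-1$ input weights, so for rational input all numbers have polynomial length. Lemmas 6.1 and 6.3 prove the result.

**Theorem 6.4.** *For every $\gamma>0$, STAR-DESCENT is a deterministic algorithm for* TI-(MIN-SUM, SUM) *with performance*
$$\bigl((2-2/p)(1+1/\gamma),\ (2-2/p)(1+\gamma)\bigr).$$
*Its running time is $O(n^2\log n)$, with a constant independent of $p$, $\gamma$ and the weights.*

## 7. Extension to the other objectives and to node weights

For completeness, we derive the other performance guarantees listed in [7, Section 3]. The arguments are essentially those of [7], expressed in terms of stars. Both $c$ and $d$ are again nonnegative and obey the triangle inequality.

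The *diameter* (DIA) of a placement is the largest weight of an edge inside it. We use the following fact: the diameter of $V(T)$ lies between the largest edge weight of $T$ and twice that weight. In each problem name, the objective comes first and the budgeted measure second. If the star requested below does not exist, the instance is infeasible.

1. **(MIN-SUM, DIA).** Every star on a feasible placement lies in $H=\mathrm{bottleneck}(G,d,B)$. By Lemma 5.1 and the fact above, a star of minimum $c$-weight in $H$ gives performance $(2-2/p,\,2)$ in time $O(n^2)$.

2. **(MIN-DIA, DIA).** Take instead a star in $H$ whose largest $c$-weight is smallest. The same selection procedure finds it in time $O(n^2)$, and the performance is $(2,2)$.

3. **(MIN-DIA, SUM).** Run only Steps 1 and 2, with $\gamma=0$ in (1). By Lemma 5.1(b), an optimal placement carries an admissible star, so $\tau$ is at most the optimal diameter. The performance is $(2,\,2-2/p)$, in time $O(n^2\log n)$.

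4. **No budget.** With $H=G$, items 1 and 2 give the ratios $2-2/p$ for the sum and $2$ for the diameter. For the sum of squared distances, let $q(e)=c(e)^2$. Two leaves $u,w$ of a star $T$ with center $v$ satisfy $q(u,w)\le2q(v,u)+2q(v,w)$. Hence $\mathcal S_q(V(T))\le(2p-3)\,q(T)$. By Lemma 5.1(b) and (c), a star of minimum $q$-weight gives the ratio $4-6/p$ in time $O(n^2)$.

Theorem 6.4 also covers the objective $\mathcal S_c(P)+\sum_{v\in P}\omega(v)$ for nonnegative node weights $\omega$. Following the idea of [7, Section 9], add $(\omega(u)+\omega(w))/(p-1)$ to the $c$-weight of each edge $\{u,w\}$. This preserves the triangle inequality and adds exactly $\sum_{v\in P}\omega(v)$ to the cost of each placement $P$.

## 8. Concluding remarks

Table 1 compares the two proofs. Both use the star estimates of Section 5, and they differ in how the multiplier is obtained.

*Table 1. Ingredients of the two proofs.*

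| | Proof in [7] | Present proof |
|---|---|---|
| Multiplier | Least value accepted by a test procedure | Cost of the current star |
| Correctness | Monotonicity lemma, scaling to integers, analysis of the search | Rearranging the stopping condition |
| Time bound independent of the weights | Two applications of Megiddo's parametric sorting, cited from [10] | Binary search on the sorted edges, and inequalities (2)–(4) |
| Running time | $O(n^2\log^2 n)$ | $O(n^2\log n)$ |

Lemma 6.2 uses neither the triangle inequality nor the structure of stars. It needs only nonnegative costs and exact minimization in Step 4. For this reason the iteration runs on stars, where exact minimization is easy, and passes to a placement only at the end. We have not addressed the hardness results of [7].
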